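\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\title{Holographic functions and communication complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{0,1\}}
\newcommand{\bs}{\operatorname{bs}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

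\begin{document}

\begin{abstract}
A function $f:\cube^n\to[0,1]$ is holographic, in the sense of B.~Szegedy, if
its value can be estimated from a few independently sampled coordinates. We
characterize these functions by two quantities that involve no sampling: block
sensitivity, and deterministic one-way communication complexity under the worst
partition of the coordinates. The bounds in both directions are polynomial and
independent of $n$, with a logarithmic loss in accuracy in one direction.
Consequently, a family of functions is uniformly approximable by Szegedy's
bounded neural networks if and only if both quantities are bounded at every
accuracy.

For functions that are Lipschitz in a weighted Hamming metric we obtain linear
bounds. If a $2^{-c}$ fraction of the partitions have no fooling set larger than
$2^c$, then $f$ is uniformly close to a min--max network of width $2^{O(c)}$, can
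be estimated from $O(c)$ samples, and is approximated by an $O(c)$-bit one-way
protocol under every partition. Here the implied constants and the gap in the
definition of a fooling set depend only on the Lipschitz constant and the
permitted error. The proofs use repeated crossover of strings and a concentrator
argument of Kalton and Roberts.
\end{abstract}

\maketitle

\section{Introduction}

Following B.~Szegedy \cite{Szegedy}, we use the term \emph{fuzzy Boolean
function} for a map
\[
        f:\cube^n\longrightarrow[0,1].
\]
He proved that three notions of bounded complexity single out the same class of
such maps: recovery from sampled coordinates, which he calls holography,
approximation by polynomials in a few weighted averages, and approximation by
bounded neural networks. Each notion asserts that a representation exists. None
of them says what goes wrong for a function outside the class. We therefore ask
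the following.

\begin{quote}
\itshape
What are the obstructions that prevent a fuzzy Boolean function from being
holographic, and hence from being approximated by a bounded neural network?
\end{quote}

Two obstructions are easy to find. A function may react to many disjoint changes
of one input, as parity does. Or it may compare two parts of the input in such
detail that neither part has a short summary, as an equality test does. The first
obstruction is measured by block sensitivity and the second by communication
complexity. We prove that there is no third one, and that these two quantities
control the number of samples up to polynomial factors, after an adjustment of
the accuracy.

Earlier characterizations of sampling also take the form of representations.
Blais and Yoshida \cite{BY} showed that the properties testable from constantly
many uniform samples are essentially those determined by the densities on the
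parts of a bounded partition. Dwork and Tankala \cite{DT} proved computationally
efficient versions of this result. On the side of communication, the closest work
is a theorem of M.~Szegedy \cite{MSzegedy}: the Boolean functions with bounded
communication complexity under every partition are those computed by programs
over a fixed finite commutative monoid. That theorem concerns exact computation.
In our setting each use of a protocol introduces an error, so the number of uses
must not grow with $n$. Communication complexity is also a standard source of
lower bounds in property testing \cite{BBM}, and random partitions were studied
in \cite{CCM}. Our main argument runs in the other direction, and builds a
sampling procedure from protocols.

The idea behind it comes from recombination. In a long list of strings, two must
produce the same transcript in a short protocol. We can splice these two along
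the partition and hardly change $f$. Repeating this for $s$ independent random
partitions gives a string in which each coordinate is copied from one of $2^s$
ancestors. Such a string behaves like a sample from the product measure whose
mean is the average of the ancestors. Thus $f$ tolerates a certain kind of
averaging, and this forces it to depend on a limited number of linear statistics.
That uniform crossover drives a population towards a product measure is well
known; see \cite{RRS}. Here the protocols choose the mates, after the partitions
have been drawn.

We now give the definitions. We write $[n]=\{1,\ldots,n\}$, take $\log$ to base
$2$, and let $C$ denote absolute constants that may change from line to line.

\begin{definition}[Holographic functions \cite{Szegedy}]
A fuzzy Boolean function $f$ is \emph{$(k,\eps)$-holographic} if there are
independent random coordinates $S_1,\ldots,S_k\in[n]$, with arbitrary laws
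$\mu_1,\ldots,\mu_k$, and tests $f_s:\cube^k\to[0,1]$ indexed by $s\in[n]^k$,
such that
\[
        \Pp\bigl(\abs{f(x)-f_S(x_S)}>\eps\bigr)\leq\eps
        \qquad\text{for all }x\in\cube^n.
\]
Here $S=(S_1,\ldots,S_k)$ and $x_S=(x_{S_1},\ldots,x_{S_k})$.
\end{definition}

The next two definitions are real-valued versions of classical ones
\cite{Nisan,KN}.

\begin{definition}[Block sensitivity]
The number $\bs_\eps(f)$ is the largest $b\geq0$ for which there are strings
$x,y^1,\ldots,y^b$ such that the sets $\{i:y^j_i\neq x_i\}$ are pairwise disjoint
and $\abs{f(y^j)-f(x)}>\eps$ for every $j$.
\end{definition}

A \emph{cut} is a set $A\subseteq[n]$. We think of Alice as holding the
restriction $x_A$ and of Bob as holding $x_{A^c}$.

\begin{definition}[Communication complexity]
The number $\cc_\eps(f)$ is the least integer $c\geq0$ such that for every cut
$A$ there are a map $\pi:\cube^A\to\cube^c$ and a real function $\Psi$ with
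\[
        \abs{f(x)-\Psi(\pi(x_A),x_{A^c})}\leq\eps
        \qquad\text{for all }x\in\cube^n.
\]
\end{definition}

The protocols for different cuts need not be related in any way.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be a fuzzy Boolean function and let $0<\eps\leq1/16$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $f$ is $(k,\eps)$-holographic, then
\[
        \bs_{4\eps}(f)\leq2k,\qquad \cc_{4\eps}(f)\leq6k^2/\eps^2.
\]
\item Put
\[
        Q=\frac{(1+\bs_\eps(f))(1+\cc_\eps(f))}{\eps},
        \qquad
        \delta=\frac{\eps}{30\log Q}.
\]
Then $f$ is $(k,16\eps)$-holographic for some $k\leq CQ^{30}(1+\cc_\delta(f))$.
\end{enumerate}
\end{theorem}

In \cite{Szegedy}, a network has \emph{complexity at most $K$} if it has at most
$K$ non-input neurons, each of which applies a $K$-Lipschitz, $[0,1]$-valued
activation to an affine form with coefficients of total absolute value at most
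$K$. We obtain an intrinsic description of what these networks can approximate.

\begin{corollary}\label{cor:networks}
For a family $\mathcal F$ of fuzzy Boolean functions, in any dimensions, the
following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\eps>0$ there is $K$ such that every $f\in\mathcal F$ is
uniformly within $\eps$ of a network of complexity at most $K$.
\item For every $\eps>0$, both $\bs_\eps$ and $\cc_\eps$ are bounded on
$\mathcal F$.
\end{enumerate}
\end{corollary}

For Lipschitz functions a much weaker hypothesis suffices, and the bounds become
linear. Given a probability measure $\mu$ on $[n]$, we call $f$
\emph{$(L,\mu)$-Lipschitz} if
\[
        \abs{f(x)-f(y)}\leq L\,d_\mu(x,y),
        \qquad\text{where}\qquad
        d_\mu(x,y)=\sum_{i=1}^n\mu(i)\abs{x_i-y_i}.
\]
Such a function satisfies $\bs_\eps(f)\leq L/\eps$.

\begin{definition}[Fooling sets]
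The \emph{crossover} $x\circ_Ay$ is the string that agrees with $x$ on $A$ and
with $y$ on $A^c$. A set $X\subseteq\cube^n$ is a \emph{$\delta$-fooling set} for
$f$ and $A$ if
\[
        \abs{f(x\circ_Ay)-f(y)}>\delta
        \qquad\text{for all distinct }x,y\in X.
\]
\end{definition}

Suppose that Bob learns $f$ to within $\delta/2$ from a deterministic protocol
with $c$ bits and any number of rounds. If $x$ and $y$ produce the same
transcript, then Bob gives the same answer on $x\circ_Ay$ as on $y$. Hence every
$\delta$-fooling set $X$ has at most $2^c$ elements. In particular,
\begin{equation}\label{eq:fool}
        \log\abs X\leq\cc_{\delta/2}(f).
\end{equation}

\begin{definition}[Min--max networks]
A \emph{min--max network} is a function
\[
        R(x)=\min_{1\leq j\leq r}\ \max_{\ell\in\mathcal L_j}\ell(x),
\]
where the $\mathcal L_j$ are finite nonempty sets of affine functions. Its
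\emph{width} is $\sum_j\abs{\mathcal L_j}$. Its \emph{weights are bounded by
$\lambda\mu$} if, for all $i$, the coefficient of $x_i$ in each of these affine
functions has absolute value at most $\lambda\mu(i)$.
\end{definition}

\begin{theorem}[Lipschitz functions]\label{thm:lip}
Let $f$ be an $(L,\mu)$-Lipschitz fuzzy Boolean function, where $L\geq1$. Let
$0<\eps\leq1/2$, let $c\geq0$ be an integer, and put
\[
        \Lambda=L/\eps,\qquad \delta=\frac{\eps}{4\log\Lambda}.
\]
Suppose that for at least a $2^{-c}$ fraction of all cuts there is no
$\delta$-fooling set with more than $2^c$ elements. Then there is
$k\leq C\Lambda^{15}(c+1)$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f$ is uniformly within $3\eps$ of a min--max network of width at most
$2^k$ with weights bounded by $4\Lambda^2\mu$;
\item $f$ is $(k,4\eps)$-holographic, with all coordinates sampled from $\mu$;
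\item $\cc_{5\eps}(f)\leq k$.
\end{enumerate}
\end{theorem}

Conversely, a network as in (a) yields protocols for all cuts
(Proposition~\ref{prop:net-holo}), and these bound the fooling sets by
\eqref{eq:fool}. So for a fixed Lipschitz constant, three quantities agree up to
constant factors and changes of accuracy: the logarithm of the network width, the
logarithm of the largest fooling set for a typical cut, and the one-way
communication complexity for the worst cut. For general Boolean functions and a
fixed cut, in contrast, the fooling set bound can be exponentially smaller than
the communication complexity \cite{DHS}.

Theorem~\ref{thm:lip} applies with $L=1$ to the normalized Hamming distance from
any nonempty set of strings. Together with Theorem~\ref{thm:main}(a), it places
the number of uniform samples needed to estimate that distance between the square
root of the communication complexity and the communication complexity itself, in
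the same approximate sense. It also bears on the connection with statistical
physics suggested in \cite{Szegedy}. In Section~\ref{sec:gradient} we show that,
for Lipschitz functions and up to uniform approximation, Eldan's low-complexity
condition for mean-field behaviour \cite{Eldan} is equivalent to sublinear
communication.

Proposition~\ref{prop:holo-comm} is part (a) of Theorem~\ref{thm:main}. For part
(b), Proposition~\ref{prop:measure} finds the sampling measure,
Proposition~\ref{prop:fool-net} constructs a network, and
Proposition~\ref{prop:net-holo} samples that network. The last two propositions
also give Theorem~\ref{thm:lip}.

\begin{remark}
We have made no effort to reduce the exponents $30$ and $15$. The examples below
show that the square in Theorem~\ref{thm:main}(a), the linear dependence on $c$
in Theorem~\ref{thm:lip}, and the order $1/\log L$ of $\delta$ in
Theorem~\ref{thm:lip} are best possible. In neither theorem can $\delta$ depend
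on $\eps$ alone. Our equivalence therefore uses communication at all accuracies,
and is not a qualitative equivalence in the stricter sense defined in
\cite{Szegedy}.
\end{remark}

\section{Elementary examples}

Parity has $\cc_\eps\leq1$ and $\bs_\eps=n$ for $\eps<1$, so the condition on
block sensitivity cannot be dropped. The first example shows that the condition
on communication cannot be dropped either. In this section Lipschitz constants
refer to the uniform measure on $[n]$.

\begin{example}[The quadratic gap]
Split $n=2N$ coordinates into $N$ pairs, and let $f(x)$ be the fraction of pairs
whose two bits agree. This function is $2$-Lipschitz. Sample about $a\sqrt N$
uniform coordinates and look at the pairs that have been sampled completely.
Their number is asymptotically Poisson with mean $a^2/4$, and given their number
they form a uniformly random set of pairs. Taking $a$ large in terms of $\eps$
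shows that $f$ is $(O_\eps(\sqrt N),\eps)$-holographic.

Now take a cut that separates at least $N/3$ pairs, as almost all cuts do. Choose
a binary code of relative distance at least $1/4$ and size $2^{\Omega(N)}$ whose
positions are the separated pairs. Write each bit of a codeword in both members
of its pair, and put zeros elsewhere. These strings have $f=1$, while a crossover
of two of them has $f\leq11/12$. By \eqref{eq:fool}, $\cc_{1/26}(f)=\Omega(N)$.
\end{example}

\begin{example}[Interaction]
Let $f$ use $r$ address bits to select one of $2^r$ data bits. Its block
sensitivity is at most $r+1$, and every cut has an interactive protocol with
$r+1$ bits. Giving Alice the data bits shows that $\cc_\eps(f)\geq2^r$ for
$\eps<1/2$, so by Theorem~\ref{thm:main}(a) exponentially many samples are
needed. Thus the polynomial bound in Theorem~\ref{thm:main}(b) requires one-way
protocols. In Corollary~\ref{cor:networks} interaction may be allowed, because
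Alice can send in advance her replies at all nodes of a bounded protocol.
\end{example}

The remaining examples use the following observation. Suppose that two
distributions on $\cube^n$ have the same marginals on every $k$ coordinates, that
$f=0$ with probability at least $0.9$ under the first, and that $f=1$ with
probability at least $0.9$ under the second. Then $f$ is not
$(k,1/4)$-holographic, since the output of a test has the same law in both cases.

\begin{example}[The linear bound]
For large even $n$, the Gilbert--Varshamov bound gives a linear code
$\mathcal C\subseteq\cube^n$ of dimension $n/2$ whose dual has distance greater
than $n/10$. Let $f(x)=\min(1,10\operatorname{dist}(x,\mathcal C)/n)$, which is
$10$-Lipschitz. Any $\lfloor n/10\rfloor$ bits of a random codeword are uniform,
and by a volume estimate a uniform string has $f=1$ with probability $1-o(1)$. So
$f$ needs $\Omega(n)$ samples, while $\cc_\delta(f)\leq n$ for every $\delta$.
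\end{example}

\begin{example}[The loss in accuracy]
Fix integers $J,k\geq2$ and put $p=2^{-J-2}$ and $L=4/p$. We construct an
$L$-Lipschitz function that has $\cc_{2/J}(f)=O(J^2)$ and is not
$(k,1/4)$-holographic. Since $k$ is arbitrary, short protocols with error
$2/J=\Theta(1/\log L)$ do not imply holography.

Let $n$ be a large power of two. Evaluate a random polynomial of degree less than
$k$ on the field with $n$ elements, and record which values lie in a fixed set of
size $pn$. This gives $n$ bits of mean $p$, any $k$ of which are independent,
with at most $n^k$ possible outcomes. Let $\mathcal S$ be the set of outcomes
with at most $2pn$ ones. It has probability $1-o(1)$ by Chebyshev's inequality.
Let $e_j(x)$ be $1/n$ times the least number of ones of $x$ left uncovered by a
union of at most $2^j$ members of $\mathcal S$, and put
\[
        f(x)=\min\Bigl(1,\ \min_{0\leq j\leq J}\bigl(j/J+Le_j(x)\bigr)\Bigr).
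\]
Then $f$ is $L$-Lipschitz and vanishes on $\mathcal S$. There are polynomially
many unions of at most $2^J$ members, and each covers at most $n/2$ coordinates.
By Chernoff's bound, a string of independent bits of mean $p$ has $e_J\geq p/4$,
and hence $f=1$, with probability $1-o(1)$. So $f$ is not $(k,1/4)$-holographic.

Given a cut, let $x'$ and $x''$ be the two parts of $x$, padded with zeros. Then
\[
        e_{j+1}(x)\leq e_j(x')+e_j(x'')\leq e_j(x).
\]
Replacing $e_j(x)$ by $e_j(x')+e_j(x'')$ in the formula for $f$ therefore changes
the value by at most $1/J$. Alice sends the numbers $e_j(x')$ to within $1/(JL)$,
which takes $O(J^2)$ bits.
\end{example}

\section{From holography to communication}

A holographic test is a protocol with shared randomness. Sending the sampled
locations would cost a factor $\log n$, so we remove the randomness by a standard
packing argument.

\begin{lemma}[Random approximation gives a net]\label{lem:net}
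Let $P$ be a finite subset of a seminormed space. Suppose that $Y$ is a random
set of at most $M$ points, and that each point of $P$ is within $\eps$ of $Y$
with probability at least $1/2$. Then there is $P'\subseteq P$ with
$\abs{P'}\leq2M$ such that every point of $P$ is within $2\eps$ of $P'$.
\end{lemma}

\begin{proof}
Let $P'$ be a maximal subset with pairwise distances greater than $2\eps$. Some
outcome of $Y$ is within $\eps$ of at least half of the points of $P'$, and no
point of $Y$ is within $\eps$ of two of them.
\end{proof}

\begin{proposition}[Holography excludes both obstructions]\label{prop:holo-comm}
If $f$ is $(k,\eps)$-holographic and $\eps\leq1/4$, then
$\bs_{4\eps}(f)\leq\bs_{2\eps}(f)\leq2k$ and $\cc_{4\eps}(f)\leq6k^2/\eps^2$.
\end{proposition}

\begin{proof}
Suppose that $x$ and $y$ differ on a set $B$ and $\abs{f(x)-f(y)}>2\eps$. When
the sample misses $B$, the test fails on $x$ or on $y$. So the sample meets $B$
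with probability at least $1-2\eps\geq1/2$. A sample meets at most $k$ disjoint
sets, and hence $\bs_{2\eps}(f)\leq2k$.

Put $F(x)=\E f_S(x_S)$, so that $\norm{f-F}_\infty\leq2\eps$, and fix a cut $A$.
Generate $S_j$ from three independent choices: a coordinate $\sigma_j$ from
$\mu_j$ conditioned on $A$, a coordinate $\tau_j$ from $\mu_j$ conditioned on
$A^c$, and a coin that selects $\sigma_j$ with probability $\mu_j(A)$ and
$\tau_j$ otherwise. If a conditioning event has measure zero, we use a dummy
coordinate with bit $0$, which is never selected. Let $\omega$ consist of $\tau$
and the coins. For $x=(a,y)$ with $a\in\cube^A$ and $y\in\cube^{A^c}$, the output
of the test has the form $\Phi(\sigma,a_\sigma,\omega,y_\tau)$, where $\Phi$
takes values in $[0,1]$. Define
\[
        P_a(\omega,\beta)=\E_\sigma\Phi(\sigma,a_\sigma,\omega,\beta)
        \quad(\beta\in\cube^k),
        \qquad
        \norm P=\E_\omega\max_\beta\abs{P(\omega,\beta)}.
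\]
Since $F(a,y)=\E_\omega P_a(\omega,y_\tau)$, we have
\begin{equation}\label{eq:profile}
        \abs{F(a,y)-F(a',y)}\leq\norm{P_a-P_{a'}}\qquad\text{for all }y.
\end{equation}

Let $\widehat P_a$ be the empirical version of $P_a$ formed from
$r=\lceil2(k+1)/\eps^2\rceil$ independent copies of $\sigma$, the same copies for
all $a$. Hoeffding's lemma and the usual bound for the maximum of $2^{k+1}$
subgaussian variables give
\[
        \E\bigl\lVert\widehat P_a-P_a\bigr\rVert
        \leq\sqrt{\frac{(k+1)\ln2}{2r}}\leq\frac\eps2.
\]
Thus $\widehat P_a$ is within $\eps$ of $P_a$ with probability at least $1/2$.
Once the copies of $\sigma$ are fixed, $\widehat P_a$ depends on at most $kr$
bits of $a$. By Lemma~\ref{lem:net} there is a list of at most $2^{kr+1}$ strings
$a'$ such that every $P_a$ is within $2\eps$ of some $P_{a'}$. Alice names such
an $a'$, and Bob outputs $F(a',y)$. By \eqref{eq:profile} his error is at most
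$4\eps$. Finally, $kr+1\leq6k^2/\eps^2$.
\end{proof}

\section{From communication to Lipschitz continuity}

For the converse, the first task is to decide where to sample. For
$B\subseteq[n]$ put
\[
        \varphi(B)=\max\{\abs{f(x)-f(y)}:x\text{ and }y\text{ agree outside }B\}.
\]
This is a \emph{submeasure}: it is monotone, it vanishes on the empty set, and
$\varphi(B\cup B')\leq\varphi(B)+\varphi(B')$. Block sensitivity limits the
number of disjoint sets that matter at a single input. Communication lets us pass
to sets that matter at different inputs.

\begin{lemma}[Few disjoint sets matter]\label{lem:disjoint}
Let $b=\bs_\eps(f)$ and $c=\cc_\eps(f)$. If $B_1,\ldots,B_M$ are pairwise
disjoint and $\varphi(B_j)>4\eps$ for all $j$, then $M\leq8(b+1)c$.
\end{lemma}

\begin{proof}
Choose $x^j,y^j$ that agree outside $B_j$ and satisfy
$\abs{f(x^j)-f(y^j)}>4\eps$. Colour the indices $1,\ldots,M$ independently and
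uniformly with $q=4(b+1)$ colours. Let $U_{j,v}$ be the union of the sets $B_l$
with $l\neq j$ and $l$ of colour $v$. Say that $v$ \emph{disturbs} $j$ if
changing $x^j$ or $y^j$ inside $U_{j,v}$ can change its $f$-value by more than
$\eps$.

For fixed $j$ the sets $U_{j,v}$ are disjoint, so at most $2b$ colours disturb
$j$. These colours do not depend on the colour of $j$. Hence $j$ is disturbed by
its own colour with probability at most $1/2$. It follows that, for some
colouring, there are a colour $v$ and a set $I$ of at least $M/(2q)$ indices of
colour $v$, none of which is disturbed by $v$.

Let $A=\bigcup_{j\in I}B_j$. Consider the $2^{\abs I}$ inputs for Alice that
agree with either $x^j$ or $y^j$ on each $B_j$, $j\in I$. Suppose that two of
them, $a$ and $a'$, agree on $B_j$ with $x^j$ and $y^j$ respectively. Give Bob
the common restriction $z$ of $x^j$ and $y^j$ to $A^c$. Then $(a,z)$ differs from
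$x^j$ only inside $U_{j,v}$, and $(a',z)$ differs from $y^j$ only inside
$U_{j,v}$. Thus $\abs{f(a,z)-f(a',z)}>2\eps$, and Alice must send different
messages on $a$ and $a'$. Therefore $\abs I\leq c$ and $M\leq2qc$.
\end{proof}

Kalton and Roberts \cite{KR} proved that a uniformly exhaustive submeasure is
equivalent to a measure. We need the following finite form of their theorem. We
derive it by their method in Section~\ref{sec:KR}.

\begin{lemma}[Control measure]\label{lem:KR}
Let $\varphi$ be a submeasure on $[n]$, let $\alpha>0$, and let $D\geq1$ be an
integer. Suppose that there are no $D$ pairwise disjoint sets on which $\varphi$
exceeds $\alpha$. Then there is a probability measure $\mu$ on $[n]$ such that
\[
        \varphi(B)>3\alpha\quad\Longrightarrow\quad\mu(B)\geq\frac1{16D^2}.
\]
\end{lemma}

\begin{proposition}[Lipschitz approximation]\label{prop:measure}
Let $f$ be a fuzzy Boolean function, let $\eps>0$, and put
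\[
        L=2^{10}(1+\bs_\eps(f))^2(1+\cc_\eps(f))^2.
\]
There are a probability measure $\mu$ on $[n]$ and an $(L,\mu)$-Lipschitz
function $g:\cube^n\to[0,1]$ with $\norm{f-g}_\infty\leq12\eps$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:disjoint} we may apply Lemma~\ref{lem:KR} with $\alpha=4\eps$
and $D=8(1+\bs_\eps(f))(1+\cc_\eps(f))$. Note that $L=16D^2$. If
$\abs{f(x)-f(y)}>12\eps$, then $d_\mu(x,y)\geq1/L$. Since $f$ takes values in
$[0,1]$, it follows that
\[
        \abs{f(x)-f(y)}\leq12\eps+L\,d_\mu(x,y)\qquad\text{for all }x,y.
\]
The function $g(x)=\min_y\bigl(f(y)+L\,d_\mu(x,y)\bigr)$ is nonnegative and
$(L,\mu)$-Lipschitz, and it satisfies $f-12\eps\leq g\leq f$.
\end{proof}

\section{From fooling sets to neural networks}

This section contains the main argument. The fooling sets are those of $f$, while
the Lipschitz condition is imposed on a nearby function $g$. The distinction
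matters because we use the first hypothesis several times and pay for the
approximation only once.

\begin{proposition}[Small fooling sets give a network]\label{prop:fool-net}
Let $f,g:\cube^n\to[0,1]$, where $g$ is $(L,\mu)$-Lipschitz, $L\geq1$ and
$\norm{f-g}_\infty\leq\gamma$. Let $0<\eps\leq1/2$, let $c\geq0$ be an integer,
and put $\Lambda=L/\eps$ and $\delta=\eps/(4\log\Lambda)$. Suppose that for at
least a $2^{-c}$ fraction of all cuts, $f$ has no $\delta$-fooling set with more
than $2^c$ elements. Then $f$ is uniformly within $3\eps+\gamma$ of a min--max
network with weights bounded by $4\Lambda^2\mu$ and with width $W$ satisfying
\[
        \log W\leq C\Lambda^8(c+\log\Lambda).
\]
\end{proposition}

We keep these hypotheses throughout the section. Call a cut \emph{good} if it has
no $\delta$-fooling set with more than $2^c$ elements. For $u,v\in\R^n$ write
$\langle u,v\rangle=\sum_i\mu(i)u_iv_i$ and $\norm u_\mu^2=\langle u,u\rangle$.
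For $m\in[0,1]^n$ let $G(m)$ be the expectation of $g(z)$ when the bits $z_i$ are
independent with means $m_i$. Coupling the bits one at a time gives
\begin{equation}\label{eq:G}
        \abs{G(m)-G(m')}\leq L\sum_i\mu(i)\abs{m_i-m_i'}\leq L\norm{m-m'}_\mu.
\end{equation}
We use the parameters
\begin{gather*}
        s=\lceil\log(2\Lambda^2)\rceil,\qquad t=2^s,\qquad N_0=2^{c+1}t,\\
        h=\bigl\lceil\Lambda^2(t\ln N_0+cs+1)\bigr\rceil,\qquad N=2^hN_0,
        \qquad \eta=\frac1{2\Lambda^2}.
\end{gather*}
Since $\Lambda\geq2$, they satisfy
\begin{equation}\label{eq:params}
        s\delta\leq\eps,\qquad 2\Lambda^2\leq t<4\Lambda^2,\qquad
        \log N\leq C\Lambda^4(c+\log\Lambda).
\end{equation}

\begin{lemma}[Crossover lemma]\label{lem:cross}
For every sequence $x^1,\ldots,x^N\in\cube^n$ there are a set $I$ of $t$ indices
and an index $j\in I$ such that
\[
        \Bigl\lvert f(x^j)-G\Bigl(\frac1t\sum_{l\in I}x^l\Bigr)\Bigr\rvert
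        \leq2\eps+\gamma.
\]
\end{lemma}

\begin{proof}
The set $H=\{i:\mu(i)>1/h\}$ has fewer than $h$ elements. After renumbering, we
may therefore assume that $x^1,\ldots,x^{N_0}$ agree on $H$. We use only these
strings.

We first choose the cuts. Give each coordinate $i$ an independent uniform label
$u_i=(u_{i,1},\ldots,u_{i,s})\in\cube^s$, and put $A_r=\{i:u_{i,r}=1\}$. These
are $s$ independent uniform cuts, so all of them are good with probability at
least $2^{-cs}$. For a map $\kappa:\cube^s\to[N_0]$ define a string $z^\kappa$
and a vector $m^\kappa$ by
\[
        z^\kappa_i=x_i^{\kappa(u_i)},
        \qquad
        m^\kappa=\frac1t\sum_{u\in\cube^s}x^{\kappa(u)}.
\]
For fixed $\kappa$, the bits of $z^\kappa$ are independent, their means form the
vector $m^\kappa$, and the bits in $H$ are constant. Changing bit $i$ changes $g$
by at most $L\mu(i)$, and $\sum_{i\notin H}\mu(i)^2\leq1/h$. The bounded
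differences inequality \cite{McDiarmid} gives
\[
        \Pp\bigl(\abs{g(z^\kappa)-G(m^\kappa)}>\eps\bigr)\leq2e^{-2h/\Lambda^2}.
\]
There are $N_0^t$ maps $\kappa$, and $2N_0^te^{-2h/\Lambda^2}<2^{-cs}$ by the
choice of $h$. We can thus fix the labels so that $A_1,\ldots,A_s$ are good and
\begin{equation}\label{eq:allkappa}
        \abs{f(z^\kappa)-G(m^\kappa)}\leq\eps+\gamma
        \qquad\text{for every }\kappa.
\end{equation}
In particular, we are free to choose $\kappa$ depending on the cuts.

We now build generations $0,1,\ldots,s$. A member of generation $r$ is an
injective map $\kappa:\cube^r\to[N_0]$, and its string is given by
$z^\kappa_i=x_i^{\kappa(u_{i,1},\ldots,u_{i,r})}$. We maintain two conditions:
different members of a generation have disjoint images, and
\begin{equation}\label{eq:drift}
        \abs{f(z^\kappa)-f(x^{\kappa(0,\ldots,0)})}\leq r\delta.
\end{equation}
Generation $0$ has $N_0$ members, whose strings are $x^1,\ldots,x^{N_0}$.

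Among any $2^c+1$ members of generation $r-1$ there are two, $\kappa'$ and
$\kappa''$, with
\[
        \bigl\lvert f(z^{\kappa'}\circ_{A_r}z^{\kappa''})-f(z^{\kappa''})\bigr\rvert
        \leq\delta.
\]
Indeed, this is clear if two of the strings coincide, and otherwise it holds
because $A_r$ is good. Remove such a pair, and place in generation $r$ the map
given by $\kappa(u,1)=\kappa'(u)$ and $\kappa(u,0)=\kappa''(u)$. Its string is
$z^{\kappa'}\circ_{A_r}z^{\kappa''}$, so both conditions persist. Continue until
at most $2^c$ members of generation $r-1$ remain.

If $N_r$ is the size of generation $r$, then $N_r\geq(N_{r-1}-2^c)/2$, or
equivalently $N_r+2^c\geq(N_{r-1}+2^c)/2$. Hence $N_s+2^c\geq N_0/t=2^{c+1}$, and
generation $s$ has a member $\kappa$. Let $I$ be its image and let
$j=\kappa(0,\ldots,0)$. The lemma follows from \eqref{eq:allkappa},
\eqref{eq:drift} and $s\delta\leq\eps$.
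\end{proof}

Call a string $x$ \emph{exceptional} for $m\in[0,1]^n$ if
$\abs{f(x)-G(m)}>3\eps+\gamma$. The crossover lemma implies that a short list of
linear tests detects all exceptional strings.

\begin{lemma}[Detecting exceptional strings]\label{lem:tests}
For every $m\in[0,1]^n$ there is a set $V_m\subseteq[-1,1]^n$ with $\abs{V_m}<N$
such that every $x$ that is exceptional for $m$ satisfies
$\langle v,x-m\rangle>\eta$ for some $v\in V_m$.
\end{lemma}

\begin{proof}
Consider sequences $x^1,\ldots,x^M$ of exceptional strings, with repetitions
allowed, such that
\[
        \langle x^j-m,x^l-m\rangle\leq\eta\qquad\text{whenever }j\neq l.
\]
The average $\bar x$ of any $t$ terms satisfies
$\norm{\bar x-m}_\mu^2\leq1/t+\eta\leq\Lambda^{-2}$, and so
$\abs{G(\bar x)-G(m)}\leq\eps$ by \eqref{eq:G}. If $M\geq N$, then
Lemma~\ref{lem:cross} gives a term with $\abs{f(x^j)-G(m)}\leq3\eps+\gamma$,
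which is impossible. Hence $M<N$. Take a longest such sequence, possibly empty,
and let $V_m$ consist of the vectors $x^j-m$. An exceptional string with
$\langle v,x-m\rangle\leq\eta$ for all $v\in V_m$ could be appended to it.
\end{proof}

It remains to find a short list of vectors $m$ such that every string passes the
tests of one of them. We use the familiar energy argument from weak regularity
\cite{FK,TTV}.

\begin{proof}[Proof of Proposition~\ref{prop:fool-net}]
For $m\in[0,1]^n$ and $v\in V_m$, let $m[v]$ be obtained from $m+\eta v/2$ by
truncating each coordinate to $[0,1]$. If $x\in\cube^n$ and
$\langle v,x-m\rangle>\eta/2$, then
\[
        \norm{x-m[v]}_\mu^2
        \leq\norm{x-m}_\mu^2-\eta\langle v,x-m\rangle+\frac{\eta^2}4
        <\norm{x-m}_\mu^2-\frac{\eta^2}4.
\]
Let $T=\lceil\eta^{-2}\rceil$, and let $\mathcal M$ be the set of vectors
reachable from $(1/2,\ldots,1/2)$ in at most $T$ steps of the form
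$m\mapsto m[v]$. Then $\abs{\mathcal M}\leq N^T$. The initial squared distance to
any string is $1/4$, so it can drop by more than $\eta^2/4$ fewer than $T$ times.
Thus for every $x$ there is $m\in\mathcal M$ with
\begin{equation}\label{eq:pass}
        \langle v,x-m\rangle\leq\eta/2\qquad\text{for all }v\in V_m.
\end{equation}

Let $R_m(x)$ be the maximum of the constant $G(m)$ and the affine functions
\[
        G(m)-1+\frac2\eta\langle v,x-m\rangle,\qquad v\in V_m,
\]
and put $R=\min_{m\in\mathcal M}R_m$. Fix $x$. If $m$ satisfies \eqref{eq:pass},
then $x$ is not exceptional for $m$, by Lemma~\ref{lem:tests}, and so
\[
        R(x)\leq R_m(x)=G(m)\leq f(x)+3\eps+\gamma.
\]
For the lower bound, consider any $m\in\mathcal M$. If $x$ is not exceptional for
$m$, then $R_m(x)\geq G(m)\geq f(x)-3\eps-\gamma$. If it is, then
Lemma~\ref{lem:tests} gives $R_m(x)>G(m)+1\geq f(x)$. Therefore
$\norm{f-R}_\infty\leq3\eps+\gamma$.

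The weights of $R$ are bounded by $(2/\eta)\mu=4\Lambda^2\mu$, and its width is
at most $N^{T+1}$. The bound on $\log W$ follows from \eqref{eq:params}.
\end{proof}

\section{From neural networks to holography}

All affine functions in our network are dominated by the same measure, so one
sample serves all of them.

\begin{proposition}[Sampling a min--max network]\label{prop:net-holo}
Suppose that a fuzzy Boolean function $f$ is uniformly within $\rho$ of a
min--max network $R$ of width $W$ with weights bounded by $\lambda\mu$, where
$\lambda>0$. Let $0<\eps\leq1/2$ and
\[
        k=\bigl\lceil2\lambda^2\eps^{-2}\ln(2W/\eps)\bigr\rceil.
\]
Then $f$ is $(k,\rho+\eps)$-holographic, with all coordinates sampled from $\mu$,
and $\cc_{\rho+2\eps}(f)\leq k+1$.
\end{proposition}

\begin{proof}
Write each affine function of the network as
$\ell(x)=\ell(0)+\sum_i\mu(i)w_\ell(i)x_i$ with $\abs{w_\ell(i)}\leq\lambda$.
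Draw $S_1,\ldots,S_k$ independently from $\mu$ and put
\[
        \widehat\ell(x)=\ell(0)+\frac1k\sum_{j=1}^kw_\ell(S_j)x_{S_j}.
\]
For fixed $x$, Hoeffding's inequality and the union bound show that
$\lvert\widehat\ell(x)-\ell(x)\rvert\leq\eps$ for all $\ell$, except with
probability at most $2We^{-k\eps^2/(2\lambda^2)}\leq\eps$. Changing all values
$\ell(x)$ by at most $\eps$ changes the output of the network by at most $\eps$.
Substituting the estimates and truncating the output to $[0,1]$ gives the
required test.

Now fix a cut $A$. For $a\in\cube^A$ consider the vector
$P_a=(\ell(a,0))_\ell\in\R^W$, with the maximum norm. Its estimate is within
$\eps$ of it with probability at least $1/2$, and for fixed $S$ the estimate
takes at most $2^k$ values as $a$ varies. By Lemma~\ref{lem:net}, Alice can use
$k+1$ bits to name a string $a'$ with $\norm{P_a-P_{a'}}_\infty\leq2\eps$. Since
$\ell(a,y)-\ell(a',y)$ does not depend on $y$, we have
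$\abs{R(a,y)-R(a',y)}\leq2\eps$ for all $y$. Bob outputs $R(a',y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Part (a) is Proposition~\ref{prop:fool-net} with $g=f$ and $\gamma=0$. For (b)
and (c), apply Proposition~\ref{prop:net-holo} with $\rho=3\eps$ and
$\lambda=4\Lambda^2$. Since $1/\eps\leq\Lambda$, the numbers of samples and bits
are at most
\begin{equation}\label{eq:count}
        C\Lambda^6(\log W+\log\Lambda)\leq C\Lambda^{15}(c+1).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:holo-comm}. For (b), take $L$, $\mu$ and $g$
from Proposition~\ref{prop:measure}. Then
$\Lambda=L/\eps=2^{10}\eps Q^2\leq64Q^2$. As $Q\geq16$, we have
\[
        4\log\Lambda\leq24+8\log Q\leq15\log Q,
\]
and so $2\delta\leq\eps/(4\log\Lambda)$. By \eqref{eq:fool}, the hypotheses of
Proposition~\ref{prop:fool-net} hold with $c=\cc_\delta(f)$ and $\gamma=12\eps$.
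Hence $f$ is within $15\eps$ of a min--max network as described there. By
Proposition~\ref{prop:net-holo} and \eqref{eq:count}, $f$ is
$(k,16\eps)$-holographic with $k\leq C\Lambda^{15}(c+1)\leq CQ^{30}(c+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:networks}]
The main theorem of \cite{Szegedy} gives two facts for $0<\eps<1$. A
$(k,\eps)$-holographic function is uniformly within $3\eps$ of a network whose
complexity is bounded in terms of $k$ and $\eps$. A function uniformly within
$\eps$ of a network of complexity $K$ is $(k,3\eps)$-holographic for some $k$
depending only on $K$ and $\eps$. Thus (i) holds exactly when, for every $\eps$,
the members of $\mathcal F$ are $(k,\eps)$-holographic with a common $k$.

This condition implies (ii) by Theorem~\ref{thm:main}(a). Conversely, assume (ii)
and fix $\eps\leq1/16$. Then $Q$ is bounded on $\mathcal F$, so $\delta$ is
bounded away from zero and $\cc_\delta(f)$ is bounded too.
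Theorem~\ref{thm:main}(b) gives a common $k$ at accuracy $16\eps$.
\end{proof}

\section{The control measure in detail}\label{sec:KR}

The argument in this section is that of Kalton and Roberts \cite{KR}. We include
it to obtain the polynomial dependence on $D$.

\begin{proof}[Proof of Lemma~\ref{lem:KR}]
Put $p=1/(16D^2)$ and $\mathcal B=\{B:\varphi(B)>3\alpha\}$. We may assume that
$\mathcal B$ is nonempty. Suppose that the required measure does not exist. By
the minimax theorem there is a probability distribution on $\mathcal B$ under
which each coordinate is covered with probability less than $p$. We may take its
weights to be rational. This gives a sequence $B_1,\ldots,B_M\in\mathcal B$,
with $M=Dr$ for an integer $r$, such that every coordinate belongs to at most
$pM$ of its terms.

For each $j\in[M]$ choose three independent uniform elements of $[r]$, and call
them the neighbours of $j$. The probability that, for some $1\leq u\leq pM$,
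there are $u$ indices with fewer than $u$ neighbours altogether is at most
\[
        \sum_{1\leq u\leq pM}\binom Mu\binom ru\Bigl(\frac ur\Bigr)^{3u}
        \leq\sum_{1\leq u\leq pM}\Bigl(\frac{e^2Du}{r}\Bigr)^u
        \leq\sum_{u\geq1}\Bigl(\frac{e^2}{16}\Bigr)^u<1.
\]
Fix a choice for which this does not happen. By Hall's theorem, for each
coordinate $i$ there is an injection $\kappa_i:\{j:i\in B_j\}\to[r]$ that sends
each index to one of its neighbours. Put
\[
        B_{j,v}=\{i\in B_j:\kappa_i(j)=v\}.
\]
For fixed $v$, the sets $B_{1,v},\ldots,B_{M,v}$ are disjoint, because each
$\kappa_i$ is injective. So $\varphi$ exceeds $\alpha$ on fewer than $D$ of them.
Altogether, fewer than $Dr=M$ pairs $(j,v)$ have $\varphi(B_{j,v})>\alpha$, and
some $j$ occurs in no such pair. The set $B_j$ is the union of at most three sets
$B_{j,v}$. Hence $\varphi(B_j)\leq3\alpha$, contradicting $B_j\in\mathcal B$.
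\end{proof}

\section{Equivalence of sublinear communication and low gradient complexity}
\label{sec:gradient}

For $g:\cube^n\to\R$, let $\nabla g(x)\in\R^n$ be the discrete gradient, whose
$i$th entry is the change in $g$ when $x_i$ goes from $0$ to $1$. With $\Gamma$ a
standard Gaussian vector in $\R^n$, put
\[
        w(g)=\E\max_{x\in\cube^n}\abs{\nabla g(x)\cdot\Gamma}.
\]
Chatterjee and Dembo \cite{CD} introduced gradient complexity as a sufficient
condition for the mean-field approximation of a partition function. For the
Hamiltonians $ng_n$, Eldan's version of the condition \cite{Eldan} amounts to
$w(g_n)\to0$. A uniform change of $o(1)$ in $g_n$ changes the log-partition
function by only $o(n)$, so it is natural to ask which functions satisfy the
condition after such a change.

\begin{proposition}\label{prop:gradient}
Fix $L\geq1$, and let $f_n:\cube^n\to[0,1]$ be $L$-Lipschitz with respect to the
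uniform measure on $[n]$. The following are equivalent as $n\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\delta>0$ there is a sequence $c_n=o(n)$ such that, for at least
half of the cuts, $f_n$ has no $\delta$-fooling set larger than $2^{c_n}$.
\item For every $\eps>0$ we have $\cc_\eps(f_n)=o(n)$.
\item There are $g_n:\cube^n\to\R$ with $\norm{f_n-g_n}_\infty\to0$ and
$w(g_n)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:fool}, (ii) implies (i).

Assume (i) and fix $\eps\leq1/2$. By Theorem~\ref{thm:lip}, $f_n$ is within
$3\eps$ of a min--max network $R$ with $\log W=o(n)$ and with weights at most
$\lambda/n$ in absolute value, where $\lambda$ does not depend on $n$. Put
$\beta=\sqrt{n\ln(2W)}$ and define
\[
        g(x)=-\frac1\beta\ln\sum_je^{-\beta M_j(x)},
        \qquad
        M_j(x)=\frac1\beta\ln\sum_{\ell\in\mathcal L_j}e^{\beta\ell(x)}.
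\]
Then $\abs{g-R}\leq(\ln W)/\beta=o(1)$. On $\R^n$, the ordinary gradient of $g$
is a convex combination of the coefficient vectors of the network, which have
Euclidean norm at most $\lambda/\sqrt n$. Moreover, $\partial_i^2g$ is $\beta$
times the difference between an average of variances and a variance, all of
variables bounded by $\lambda/n$. Hence
$\abs{\partial_i^2g}\leq\beta\lambda^2/n^2$, and the discrete and ordinary
gradients differ by at most this amount in each entry. Consequently
\[
        w(g)\leq\lambda\sqrt{\frac{2\ln(2W)}n}+\frac{\beta\lambda^2}n=o(1).
\]
Letting $\eps$ tend to zero slowly gives (iii).

Finally assume (iii), and consider the seminorm
$\norm u=\max_x\abs{\nabla g_n(x)\cdot u}$. On $[0,1]^n$, the gradient of the
multilinear extension of $g_n$ is an average of discrete gradients. Therefore
$\abs{g_n(x)-g_n(y)}\leq\norm{x-y}$. The dual Sudakov inequality \cite{PT} says
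that the Euclidean ball of radius $r$ can be covered by at most
$\exp\bigl(Cr^2(\E\norm\Gamma)^2/\eps^2\bigr)$ balls of radius $\eps$ in the
seminorm. Take $r=\sqrt n$. Given a cut, Alice names a ball that contains
$(x_A,0)$, and Bob evaluates $g_n$ using any input of Alice from that ball. For
large $n$ this gives
\[
        \cc_{3\eps}(f_n)\leq Cn\,w(g_n)^2/\eps^2+1=o(n),
\]
which is (ii).
\end{proof}

\end{document}
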